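# Learning Rational Stochastic Languages without Non-degeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational stochastic languages are the distributions on words computed by multiplicity automata (MA). They include those generated by probabilistic automata (PA). The algorithm DEES and its spectral successors infer them, but their guarantees depend on quantities, such as a least singular value, that can be arbitrarily small for a target of given size. We remove this dependence.

We first prove an extrapolation inequality. If a series is computed by an MA with $n$ states and has bounded $\ell_1$ mass at each length, then its mass up to length $L$ is at most $(108n^5L)^n$ times its mass below length $n$, over any alphabet.

We then show that every $n$-state rational stochastic language over $\Sigma$, with most of its mass on words of length at most $L$, can be learned to $\ell_1$ error $\gamma$ in time $(n|\Sigma|L/\gamma)^{O(n)}$. The learner reads only the first $2n-1$ letters of each example and returns a pseudo-stochastic rational language with at most $n$ states. An exponent linear in $n$ is necessary for statistical query algorithms. If the target is a PA, a PA with at most $n$ states can be returned, with exponent $O(n^2)$. Thus PA with any fixed number of states are properly learnable in polynomial time over unbounded alphabets.

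## 1 Introduction

Probabilistic grammatical inference asks for an approximation of an unknown distribution over $\Sigma^*$ from independent draws. The standard models are probabilistic automata (PA) and hidden Markov models (HMM). Denis, Esposito and Habrard [9] proposed to infer them inside the larger class of rational stochastic languages, which are computed by multiplicity automata (MA) with real weights. Their algorithm DEES may return an MA that takes negative values. In [11] they identified the *pseudo-stochastic rational languages* as the natural class of outputs, and studied a pruning procedure that turns these into distributions. For each fixed target, the error of DEES tends to zero. This leaves open what inference costs as a function of the size of the target alone.

Later efficient algorithms need further assumptions. State merging requires a deterministic target with distinguishable states [8]. Spectral methods [3, 12, 16] have guarantees that degrade with a least singular value, and overcomplete models are handled under conditions on their transitions [18]. Such assumptions can be weakened or dropped if the learner may ask conditional queries [13, 15].

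With ordinary samples and no assumption, the general method is a search over the parameters, whose exponent is of order $n^2|\Sigma|$ for $n$ states. Abe and Warmuth [1] showed that fitting even a two-state PA to an arbitrary distribution is not polynomial in $|\Sigma|$ unless RP = NP. Noisy parity can be encoded when $n$ grows [14], and also for fixed $n$ when the transitions vary with time [16]. To our knowledge, it was not known whether the languages of $n$-state automata can be learned in time polynomial in $|\Sigma|$ for every fixed $n$.

We show that they can, and we determine the order of the exponent for statistical query algorithms. Every rational stochastic language with $n$ states is learned in time $(n|\Sigma|L/\gamma)^{O(n)}$, where $\gamma$ is the accuracy and $L$ bounds the length of most words. The output is a pseudo-stochastic rational language with at most $n$ states (Theorem 3). For a PA target, the output can be a PA with at most $n$ states, at the price of an exponent $O(n^2)$ (Theorem 4). So the obstacle found in [1] disappears when the data do come from a PA. Statistical query algorithms need an exponent linear in $n$, both on $|\Sigma|$ and on $L$ (Theorem 5).

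These results rest on a structural theorem. It is classical that an $n$-state MA which vanishes on the words shorter than $n$ vanishes everywhere [4, 17]. Theorem 1 makes this a linear inequality whose constant depends neither on the weights nor on the alphabet. In particular, two $n$-state HMM that are close on $2n-1$ letters are close on $L$ letters, up to a factor $(nL)^{O(n)}$.

Over one letter, Theorem 1 is an inequality on power sums of the kind introduced by Turán [19]. The closest result we know for several letters is the robust identifiability lemma of Chen and Moitra [7] for mixtures of $k$ product distributions. There the error is raised to a power $O(k)$, and the resulting algorithm has exponent $O(k^2)$. We borrow two other ideas. Lemma 3 adapts an argument of Bochi [6] on the joint spectral radius. Algorithm 1 solves a single linear program for all the prefixes of a word, as Golowich, Liu and Shetty [10] do when learning from logit queries.

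Section 2 fixes the notation and Section 3 proves the extrapolation inequality. Section 4 gives the algorithms and Section 5 the lower bounds. Three proofs are deferred to the Annex.

## 2 Definitions and notations

### 2.1 Series, automata and stochastic languages

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. A *series* is a map $f:\Sigma^*\to\mathbb R$. We set $\dot uf(w)=f(uw)$, and $V_f$ denotes the span of the series $\dot uf$. The *rank* of $f$ is $\dim V_f$.

An MA consists of a row vector $\iota$, square matrices $A_x$ for $x\in\Sigma$, and a column vector $\tau$. It computes $w\mapsto\iota A_w\tau$, where $A_w$ is the product along $w$. The rank of a series is the least number of states of an MA that computes it [4]. A PA is a trimmed MA with nonnegative weights such that $\iota\mathbf 1=1$ and $\tau+\sum_xA_x\mathbf 1=\mathbf 1$.

We write $\|f\|=\sum_w|f(w)|$. The sums restricted to $|w|<t$ and to $|w|\le t$ are $\|f\|_{<t}$ and $\|f\|_{\le t}$. Clearly
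$$\|f\|=|f(\varepsilon)|+\sum_{x\in\Sigma}\|\dot xf\|.\tag{1}$$
We call $f$ *level-bounded* if $\sup_t\sum_{|w|=t}|f(w)|<\infty$. Every element of $V_f$ is then level-bounded, and its rank is at most that of $f$.

A *coefficient vector* is a finitely supported map $c:\Sigma^*\to\mathbb R$. We put $c\cdot f=\sum_uc(u)\dot uf$. The vector $cx$ takes the value $c(u)$ at $ux$ and vanishes on words not ending in $x$, so that $(cx)\cdot f=\dot x(c\cdot f)$. The indicator of $\varepsilon$ is $1_\varepsilon$.

A *stochastic language* is a series $p\ge0$ of sum 1. It is *rational* if its rank is finite. Its *prefix series* is $s(u)=p(u\Sigma^*)$. Conversely $p(u)=s(u)-\sum_xs(ux)$, and it follows that $p$ and $s$ have the same rank. The same formulas make sense for a random word that may be infinite. For the output of an $n$-state HMM, $s$ has rank at most $n$. Every prefix series is level-bounded. We denote by $p^{[L]}$ the law of the random word truncated to its first $L$ letters.

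We use three facts about a normed space of dimension $k$.

- It has an *Auerbach basis*: a basis of unit vectors whose coordinate functionals have norm 1 [20].
- By John's theorem, it has a Euclidean norm $|\cdot|$ with $|z|\le\|z\|\le\sqrt k\,|z|$ [20].
- With $k^{O(1)}$ linear optimizations over the unit ball, one finds a *spanner*: a basis inside the unit ball in which the coordinates of every $z$ are at most $2\|z\|$ in absolute value [2].

### 2.2 Inference and pseudo-stochastic rational languages

The learner receives independent draws from the target, a bound $n$ on its rank, an integer $L\ge2$ and an accuracy $\gamma\le1/8$. It must succeed with probability $1-\delta$. Constants in $O(\cdot)$ are absolute, and our bounds omit a factor polynomial in $\log(1/\delta)$.

DEES builds a basis of residuals one element at a time. It tests by linear inequalities whether the shift of a basis element by a letter is close to the current span. If so, it creates transitions, and otherwise it creates a state.

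A series $r$ is a *pseudo-stochastic rational language* if it is computed by an MA for which $\sum_xA_x$ has spectral radius below 1, and if $r(\Sigma^*)=1$. Pruning the branches of nonpositive weight and renormalizing defines $p_r$. When $\|r\|<\infty$, it is a stochastic language and $\|p_r-r\|=2\sum_{r(u)<0}|r(u)|$ [9, 11]. Hence, for every stochastic language $p$,
$$\|p_r-p\|\le3\|r-p\|.\tag{2}$$

## 3 Extrapolation from short words

Let $K(n,L)=(108\,n^5L)^n$.

**Theorem 1.** *Let $f$ be a level-bounded series of rank at most $n$. For every integer $L\ge1$,*
$$\|f\|_{\le L}\le K(n,L)\,\|f\|_{<n}.$$

**Example.** Let $\Sigma=\{a\}$ and $p(a^t)=\binom t{n-1}(1-z)^nz^{t-n+1}$ with $0<z<1$. This language is generated by a PA whose $n$ states form a chain. As $z\to1$, the ratio $\|p\|_{\le L}/\|p\|_{<n}$ tends to $\binom{L+1}n$. The exponent of $L$ in Theorem 1 is therefore exact.

The proof runs an idealized DEES on $f$, with distances measured over all words. The first lemma bounds the growth of the coefficients when a state is added.

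**Lemma 1.** *Let $0<\theta\le1\le\kappa$. Let $\nu$ be a seminorm on coefficient vectors such that $\sum_x\nu(cx)\le\kappa\nu(c)$ for all $c$. Let $W$ be a subspace on which $\|c\|_\infty\le R\nu(c)$. Let $g=\sum_xm_x\,(bx)$, where $b\in W$, $\nu(b)\le1$ and $|m_x|\le1$. If $\nu(g-h)\ge\theta$ for all $h\in W$, then $\|c\|_\infty\le(3\kappa/\theta)R\,\nu(c)$ on $W+\mathbb Rg$.*

*Proof.* We have $\nu(g)\le\kappa$. The vectors $bx$ have disjoint supports, so $\|g\|_\infty\le R$. Let $c=h+tg$ with $h\in W$. Then $|t|\le\nu(c)/\theta$ and $\nu(h)\le(1+\kappa/\theta)\nu(c)$. Hence $\|c\|_\infty\le R(1+\kappa/\theta+1/\theta)\nu(c)$. ∎

The second lemma turns a space that is nearly closed under shifts into an automaton.

**Lemma 2.** *Let $U$ be a finite-dimensional space of series of finite norm, let $f\in U$ with $\|f\|=1$, and let $\theta>0$. Let $B_x:U\to U$ and $\omega:U\to\mathbb R$ be linear maps such that*
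$$|\omega(g)-g(\varepsilon)|+\sum_x\|B_xg-\dot xg\|\le\theta\|g\|\qquad(g\in U).$$
*Let $B'_x$ and $\omega'$ be these maps divided by $1+2\theta$. Define $g_\varepsilon=f$, $g_{ux}=B'_xg_u$ and $r(u)=\omega'(g_u)$. Then*
$$|\omega'(g)|+\sum_x\|B'_xg\|\le\frac{1+\theta}{1+2\theta}\,\|g\|\qquad(g\in U).\tag{3}$$
*Moreover $\sum_xB'_x$ has spectral radius below 1, $\|r\|\le1$, and for every $t$,*
$$\sum_{|u|=t}\|g_u\|\le1,\qquad\|r-f\|_{<t}\le3\theta t.$$

*Proof.* Inequality (3) follows from (1), and it gives all the claims but the last. Again by (1),
$$|\omega'(g)-g(\varepsilon)|+\sum_x\|B'_xg-\dot xg\|\le3\theta\|g\|.$$
Let $D_t=\|r-f\|_{<t}+\sum_{|u|=t}\|g_u-\dot uf\|$, so that $D_0=0$. Apply the last inequality to each $g_u$, and (1) to each $g_u-\dot uf$. This gives $D_{t+1}\le D_t+3\theta$. ∎

The third lemma says that exponential decay cannot be postponed for long in low dimension.

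**Lemma 3.** *Let $V$ be a space of series of dimension at most $n$, closed under the maps $g\mapsto\dot xg$. Suppose that $\sum_w\exp(|w|/L)|g(w)|<\infty$ for all $g\in V$. Then $\|g\|_{<T}\ge\|g\|/2$ for all $g\in V$, where $T=3n^3L$.*

*Proof.* See Annex 7.1. ∎

*Proof of Theorem 1.* Assume $f\ne0$. Let $f_0(w)=\exp(-2|w|/L)f(w)$, and scale $f$ so that $\|f_0\|=1$. The space $V=V_{f_0}$ satisfies the hypotheses of Lemma 3. Put
$$T=3n^3L,\qquad\theta=\frac1{12n^2T},\qquad\nu(c)=\|c\cdot f_0\|.$$

Start from $W=\mathbb R1_\varepsilon$, with $R=1$, and enlarge $W$ as in Lemma 1, with $\kappa=1$, as long as this is possible. The seminorm $\nu$ remains a norm on $W$, so $\dim W\le n$ and there are at most $n-1$ steps. The final $W$ is thus supported on words shorter than $n$, and $\|c\|_\infty\le(3/\theta)^{n-1}\nu(c)$ on $W$. Let $U=W\cdot f_0$. Since $(c\cdot f_0)(\varepsilon)=\sum_uc(u)f_0(u)$,
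$$|g(\varepsilon)|\le(3/\theta)^{n-1}\|f_0\|_{<n}\,\|g\|\qquad(g\in U).\tag{4}$$

Let $g\in U$ with $\|g\|\le1$. As $W$ cannot be enlarged, $\sum_xm_x\dot xg$ is within $\theta$ of $U$ for all signs $m_x$. So each coordinate functional $\ell$ of an Auerbach basis of $V/U$ satisfies $\sum_x|\ell(\dot xg)|\le\theta$. Summing over these functionals gives $\sum_x\operatorname{dist}(\dot xg,U)\le n\theta$.

Take an Auerbach basis $(e_i)$ of $U$. Let $B_xe_i$ be a point of $U$ nearest to $\dot xe_i$, and let $\omega(g)=g(\varepsilon)$. Lemma 2 applies to $f_0$ with parameter $n^2\theta=1/(12T)$. Together with Lemma 3, it gives $\|r\|_{<T}\ge1/2-1/4$. On the other hand $\sum_{|u|<T}\|g_u\|\le T$, so (4) yields
$$1/4\le T(36n^2T)^{n-1}\|f_0\|_{<n}.$$
Finally $\|f\|_{\le L}\le\exp(2)$, $\|f_0\|_{<n}\le\|f\|_{<n}$ and $4\exp(2)<36$. Hence $\|f\|_{\le L}\le(36n^2T)^n\|f\|_{<n}$. ∎

**Corollary 1.** *For two rational stochastic languages, or two HMM, with at most $n$ states each,*
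$$\|p_1^{[L]}-p_2^{[L]}\|\le4n\,K(2n,L)\,\|p_1^{[2n-1]}-p_2^{[2n-1]}\|.$$

*Proof.* Let $f$ be the difference of the two prefix series, whose rank is at most $2n$. The left side is at most $2\|f\|_{\le L}$, and $\|f\|_{<2n}\le2n\|p_1^{[2n-1]}-p_2^{[2n-1]}\|$. ∎

For inference we apply Theorem 1 both to suffixes and to prefixes. Let $P$ be the set of words shorter than $n$.

**Lemma 4.** *Let $s$ be level-bounded of rank at most $n$, and let $K=K(n,L)$.*

1. *There is a series $\beta\ge0$ with $\|\beta\|_{\le L}\le nK$ such that $|g(v)|\le\beta(v)\|g\|_{<n}$ for all $g\in V_s$ and all $v$.*
2. *There are vectors $a^*_u\in\mathbb R^P$ with $\dot us=a^*_u\cdot s$ and $\sum_{|u|\le L}\|a^*_u\|_\infty\le nK$.*

*Proof.* By Theorem 1, $\|\cdot\|_{<n}$ is a norm on $V_s$. Take an Auerbach basis $(e_i)$ for it and put $\beta=\sum_i|e_i|$. Theorem 1 applied to each $e_i$ gives the first claim.

Let $\ell$ be a linear functional on $V_s$. The series $u\mapsto\ell(\dot us)$ has rank at most $n$. It is level-bounded, because $\ell$ is a finite combination of evaluations $g\mapsto g(v)$. Hence
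$$\sum_{|u|\le L}|\ell(\dot us)|\le K\sum_{u\in P}|\ell(\dot us)|.\tag{5}$$
As this holds for every $L$, the series $\dot us$ with $u\in P$ span $V_s$. Give $V_s$ the norm $\min\{\|a\|_\infty:a\in\mathbb R^P,\ a\cdot s=g\}$. The dual norm of $\ell$ is the sum on the right of (5). Summing (5) over the coordinate functionals of an Auerbach basis gives the second claim. ∎

## 4 Inference from short prefixes

Corollary 1 shows that short prefixes carry enough information. The difficulty is to use it efficiently. An MA fitted to noisy frequencies need not be level-bounded, and its error may grow exponentially with the length. We first build a generator that is not an MA, and then extract an MA from it.

### 4.1 A generator

Let $s$ be the prefix series of the target, and let $\hat s(w)$ be the fraction of examples that begin with $w$. Put
$$K=K(n,L),\qquad C=\frac{4nK}\gamma,\qquad\eta=\frac\gamma{82\,n^2|\Sigma|LCK}.$$
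By Hoeffding's inequality and a union bound, $(n|\Sigma|L)^{O(n)}\gamma^{-4}$ examples ensure that
$$\|\hat s-s\|_{<2n}\le\eta.\tag{6}$$
The sample is used only through (6).

Algorithm 1 draws a word letter by letter. Let $\sigma(u)$ be the probability that it reaches the prefix $u$. For $u=x_1\cdots x_t$, with prefixes $u_k=x_1\cdots x_k$, let $J(u)$ be the following system in the unknowns $a_1,\dots,a_t\in\mathbb R^P$, where $a_0=1_\varepsilon$:
$$\|a_k\|_\infty\le C\sigma(u_k),\qquad\|a_k\cdot\hat s-\dot x_k(a_{k-1}\cdot\hat s)\|_{<n}\le2nC\eta\,\sigma(u_{k-1})\qquad(1\le k\le t).$$
This is a linear program which involves $\hat s$ only on words shorter than $2n$. It is solved afresh after every letter, by a fixed deterministic method, so earlier coefficients may be revised.

> **Algorithm 1.** Drawing a word according to the hypothesis $q$.
>
> Set $u\leftarrow\varepsilon$ and $\sigma(\varepsilon)\leftarrow1$. While $|u|<L$ and $J(u)$ has a solution $(a_k)$, with $t=|u|$:
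>
> 1. Set $y_x\leftarrow(a_t\cdot\hat s)(x)$ for $x\in\Sigma$, and $y_\#\leftarrow(a_t\cdot\hat s)(\varepsilon)-\sum_xy_x$.
> 2. Let $\pi_u$ be $\max(y,0)$ normalized to sum 1, or the point mass at $\#$ if $y\le0$.
> 3. Round $\pi_u$, within $\eta$ in $\ell_1$, to a dyadic probability vector with $O(\log(|\Sigma|/\eta))$ bits per entry.
> 4. Draw $x$ from $\pi_u$. If $x=\#$, leave the loop. Otherwise set $\sigma(ux)\leftarrow\sigma(u)\pi_u(x)$ and $u\leftarrow ux$.
>
> Return $u$.

Step 2 is the pruning rule of [11].

**Theorem 2.** *Suppose that $s$ has rank at most $n$. From the first $2n-1$ letters of $(n|\Sigma|L)^{O(n)}\gamma^{-4}$ examples, one obtains a stochastic language $q$ with $\|q-p^{[L]}\|\le\gamma$. It can be evaluated and sampled in time $(n|\Sigma|L)^{O(n)}\log^{O(1)}(1/\gamma)$.*

*Proof.* Evaluating or sampling $q$ takes at most $L$ linear programs of the stated size. Assume (6). Counting factorizations of words, we get for $a\in\mathbb R^P$ and $x\in\Sigma$
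$$\|a\cdot(\hat s-s)\|_{<n}\le n\eta\|a\|_\infty,\quad\|\dot x(a\cdot(\hat s-s))\|_{<n}\le n\eta\|a\|_\infty,\quad\|a\cdot(\hat s-s)\|_{\le1}\le2\eta\|a\|_\infty.\tag{7}$$
Among the words $u$ with $|u|<L$ and $\sigma(u)>0$, call $u$ *live* if $J(u)$ has a solution and *blocked* otherwise. The empty word is live.

*Blocked words are rare.* Take $a^*$ from Lemma 4. If $\|a^*_{u_k}\|_\infty\le C\sigma(u_k)$ for all $1\le k\le t$, then these vectors solve $J(u)$, by (7). So a run that ends in a blocked word passes through some $v$ with $\sigma(v)<\|a^*_v\|_\infty/C$. Therefore
$$\sum_{u\text{ blocked}}\sigma(u)\le nK/C=\gamma/4.\tag{8}$$

*The solutions are accurate.* Let $u$ be live, with solution $(a_k)$, and put $\Delta_k=a_k\cdot s-\dot x_k(a_{k-1}\cdot s)$. This series lies in $V_s$, and $\|\Delta_k\|_{<n}\le4nC\eta\,\sigma(u_{k-1})$ by (7). For every word $z$, telescoping gives
$$(a_t\cdot s)(z)-s(uz)=\sum_{k=1}^t\Delta_k(x_{k+1}\cdots x_tz).$$
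By Lemma 4, the $k$-th term has absolute value at most $4nC\eta\,\sigma(u_{k-1})\,\beta(x_{k+1}\cdots x_tz)$.

Sum this bound over live $u$, over $k$, and over $|z|\le1$. The choice of $u_{k-1}$ contributes a factor at most $L$, that of $x_k$ a factor $|\Sigma|$, and that of the remaining letters at most $2nK$. Put $X=n^2|\Sigma|LCK\eta=\gamma/82$. With the last inequality of (7), we obtain
$$\sum_{u\text{ live}}\|a_{|u|}\cdot\hat s-\dot us\|_{\le1}\le8X+2LC\eta\le10X.$$

*Pruning preserves accuracy.* Let $y^*_u$ have entries $s(ux)$ for $x\in\Sigma$ and $p(u)$ for $\#$. It is nonnegative with sum $s(u)$. The vector $y$ computed at $u$ satisfies $\|y-y^*_u\|_1\le2\|a_{|u|}\cdot\hat s-\dot us\|_{\le1}$. Taking the positive part does not increase this distance, and rescaling to total mass $s(u)$ at most doubles it. Including the rounding,
$$\sum_{u\text{ live}}\|s(u)\pi_u-y^*_u\|_1\le40X+L\eta\le41X=\gamma/2.$$
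For live $u$, the triangle inequality gives
$$|q(u)-p(u)|+\sum_x|\sigma(ux)-s(ux)|\le|\sigma(u)-s(u)|+\|s(u)\pi_u-y^*_u\|_1.$$
Let $F$ be the set of non-live words $ux$ with $u$ live. Summing over live $u$ and cancelling,
$$\sum_{u\text{ live}}|q(u)-p(u)|+\sum_{u\in F}|\sigma(u)-s(u)|\le\gamma/2.$$

The live words and the sets $u\Sigma^*$ with $u\in F$ partition $\Sigma^*$. If $|u|=L$ or $\sigma(u)=0$, the set $u\Sigma^*$ contributes $|\sigma(u)-s(u)|$ to $\|q-p^{[L]}\|$. If $u$ is blocked, it contributes at most $|\sigma(u)-s(u)|+2\sigma(u)$. We conclude by (8). ∎

### 4.2 A pseudo-stochastic rational language with $n$ states

From now on $p$ is a stochastic language of rank at most $n$, and the words longer than $L$ have total probability at most $\gamma$. By Markov's inequality, it suffices that $L$ be at least the mean length divided by $\gamma$.

Let $\tilde p$ be the stochastic language with prefix series $(1-\gamma/L)^{|w|}s(w)$. It is obtained from $p$ by stopping before each letter with probability $\gamma/L$. Its rank is at most $n$, it gives mass at most $\gamma$ to words longer than $L$, and
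$$\|p-\tilde p\|\le4\gamma.\tag{9}$$

Since $\tilde p$ has an exponential tail, Theorem 2 approximates it very accurately on all words. We can therefore estimate the distances between combinations of its residuals, and carry out the construction of Section 3 effectively.

**Proposition 1.** *Let $0<\theta<1$. In time $(n|\Sigma|L/(\gamma\theta))^{O(n)}$, using only the first $2n-1$ letters of each example, one can compute an MA $(\alpha,B_x,\omega)$ with at most $n$ states and the following properties.*

1. *Its series $r$ satisfies $\|r\|\le1$ and $\|r-\tilde p\|_{<t}\le\theta t$ for all $t$.*
2. *The spectral radius of $\sum_xB_x$ is below 1.*
3. *$\|\alpha\|_1\le4n$, $\|\omega\|_\infty\le2$, and $\sum_{|u|=t}\|yB_u\|_1\le8n\|y\|_1$ for all $y$ and $t$.*

*Proof.* See Annex 7.2. ∎

**Theorem 3.** *In time $(n|\Sigma|L/\gamma)^{O(n)}$, using only the first $2n-1$ letters of each example, one can compute an MA with at most $n$ states whose series $r$ is a pseudo-stochastic rational language with*
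$$\|p-r\|\le16\gamma\qquad\text{and}\qquad\|p-p_r\|\le48\gamma.$$

*Proof.* Let $r_0$ be given by Proposition 1 with $\theta=\gamma/(L+1)$. Then $\|r_0-\tilde p\|_{\le L}\le\gamma$, so $\|r_0\|_{\le L}\ge1-2\gamma$. As $\|r_0\|\le1$, the $\ell_1$ mass of $r_0$ on longer words is at most $2\gamma$. Thus $\|r_0-\tilde p\|\le4\gamma$.

The number $r_0(\Sigma^*)=\alpha(I-\sum_xB_x)^{-1}\omega$ lies in $[1-4\gamma,1]$. The series $r=r_0/r_0(\Sigma^*)$ is pseudo-stochastic, and $\|r-r_0\|\le8\gamma$. Now apply (9) and (2). ∎

### 4.3 A probabilistic automaton with $n$ states

An $n$-state PA has about $n^2|\Sigma|$ parameters, too many to enumerate. But its closeness to the MA of Proposition 1 has a certificate with only $O(n^2)$ parameters. Once the certificate is fixed, finding the PA is a linear program.

**Theorem 4.** *If $p$ is generated by a PA with at most $n$ states, then in time $(n|\Sigma|L/\gamma)^{O(n^2)}$ one can compute a PA with at most $n$ states whose language $p'$ satisfies $\|p-p'\|\le10\gamma$.*

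*Proof.* See Annex 7.3. ∎

## 5 Lower bounds

A *statistical query* of tolerance $\xi$ submits a function $h:\Sigma^*\to[-1,1]$ and receives its mean under the target, up to an error $\xi$. The algorithms of Section 4 need only such queries, on the indicators of short prefixes. The next result uses the standard orthogonality argument [5]. Its first family is a variant of the parity automata of [14].

**Theorem 5.** *Let $k\ge1$ and $|\Sigma|,M\ge2$. Consider either of the following classes:*

1. *deterministic PA over $\Sigma$ with at most $2k+2$ states and words of length $k+1$, for which we put $D=|\Sigma|^k$;*
2. *rational stochastic languages over two letters, of rank at most $3k+6$ and mean length $kM+1$, for which we put $D=M^k$.*

*An algorithm that learns the class to error $1/10$ with probability $9/10$, from statistical queries of tolerance $D^{-1/3}$, makes at least $D^{1/3}/10$ queries.*

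*Proof.* Identify two letters with the labels $\pm1$. In both cases the target is
$$p_F(wy)=g(w)\,\frac{1+yF(w)}2,$$
where $y$ is a label, $g$ is a distribution with $\max g=1/D$, and $F$ is a random function into $[-1,1]$. The values of $F$ will be pairwise uncorrelated, with mean 0 and variance at least $1/2$.

In the first case, $g$ is uniform on $\Sigma^k$ and $F(x_1\cdots x_k)=b_0\prod_ib_{i,x_i}$, with independent uniform signs $b$. The automaton stores the position and the current product.

In the second case, $w=a^{m_1}b\cdots a^{m_k}b$, where the $m_i$ are independent and equal $m$ with probability $M^{-1}(1-1/M)^m$. We take $F(w)=\cos(\phi_0+\sum_i\phi_im_i)$, with independent uniform angles. Expanding the cosine writes $p_F$ as a sum of three complex series of rank at most $k+2$. A real series has the same rank over $\mathbb R$ and over $\mathbb C$.

Fix the random choices of the algorithm, and answer its $Q$ queries as if $F$ were zero. For each query, the true mean differs from the answer by a centered variable of variance at most $\sum_wg(w)^2\le1/D$. By Chebyshev's inequality, all answers are legal except with probability $QD^{-1/3}$.

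The resulting output $q$ does not depend on $F$, and it can only succeed if $\|q\|\le1.1$. Testing $p_F-q$ against $yF(w)$ gives $\mathbb E\|p_F-q\|\ge1/2$. As this distance is at most $2.1$, it is at most $1/10$ with probability at most $4/5$. Hence $9/10\le4/5+QD^{-1/3}$. ∎

In the second family one may take $L=O(kM)$ for constant $\gamma$. So for a small constant accuracy, large $n$ and $L\ge n^2$, the statistical query complexity of the problem is $(|\Sigma|L)^{\Theta(n)}$, counting both the queries and the inverse tolerance.

## 6 Conclusion

Rational stochastic languages with a fixed number of states can be learned in polynomial time over any alphabet, with no assumption on their weights. Prefixes of length $2n-1$ suffice, and the hypothesis can be a pseudo-stochastic rational language with at most $n$ states. For a PA target it can be a PA with at most $n$ states.

Our lower bounds concern statistical query algorithms only. We do not know whether the exponent $O(n^2)$ of Theorem 4 can be made linear. Also, the family that forces the exponent on $L$ uses negative weights. It remains open whether PA over a fixed alphabet can be learned in time $f(n)\,(L/\gamma)^{O(1)}$ for some function $f$.

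## 7 Annex

### 7.1 Proof of Lemma 3

Put $\|g\|'=\sum_w\exp(|w|/L)|g(w)|$ and $t=3n^2L$. For $g\in V$,
$$\sum_{|u|=t}\|\dot ug\|\le\|g\|,\qquad\sum_{|u|=t}\|\dot ug\|'\le\exp(-3n^2)\,\|g\|'.$$
Apply John's theorem to both norms, and choose a basis $(e_i)$ orthogonal for both inner products. Scale it so that $\|e_i\|=1$, and put $d_i=\|e_i\|'$. The coordinates $g_i$ of any $g\in V$ then satisfy $|g_i|\le\sqrt n\,\|g\|$ and $|g_i|d_i\le\sqrt n\,\|g\|'$. Consequently
$$M_{ij}:=\sum_{|u|=t}|(\dot ue_i)_j|\le\sqrt n\,\min\{1,\ \exp(-3n^2)\,d_i/d_j\}.$$

Cut the words of length $T=nt$ into $n$ blocks of length $t$. This gives
$$\|g\|-\|g\|_{<T}=\sum_{|u|=T}\|\dot ug\|\le\sum_{i_0,\dots,i_n}|g_{i_0}|\,M_{i_0i_1}\cdots M_{i_{n-1}i_n}.$$
The $d_i$ take at most $n$ values, so the sequence $d_{i_0},\dots,d_{i_n}$ is not strictly decreasing. Each product therefore has a factor at most $\sqrt n\exp(-3n^2)$. There are at most $n^{n+1}$ terms, so the sum is at most
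$$n^{3(n+1)/2}\exp(-3n^2)\|g\|\le n^{3n}\exp(-3n^2)\|g\|\le\exp(-3n)\|g\|\le\|g\|/2.\qquad∎$$

### 7.2 Proof of Proposition 1

Put $\theta_0=\theta/(24n|\Sigma|)$, $R=12/\theta_0$, $\xi=R^{-n}/2$ and $\nu(c)=\|c\cdot\tilde p\|$.

*Estimating $\nu$.* Let $L'=\lceil(L/\gamma)\ln(8(n+1)/\xi)\rceil$. Then $\|\tilde p-\tilde p^{[L']}\|\le\xi/(4(n+1))$. Apply Theorem 2 to $\tilde p$, with length $L'$ and accuracy $\xi/(4(n+1))$. Within the stated time, we get $q$ with $\|q-\tilde p\|\le\xi/(2(n+1))$. For $c$ supported on words of length at most $n$, it follows that $\|c\cdot q-c\cdot\tilde p\|\le\xi\|c\|_\infty/2$.

Let $b(v)=\sum_{|u|\le n}q(uv)$. For $w$ drawn from $q$, the seminorm
$$N_w(c)=\sum_{w=uv,\ |u|\le n}\frac{|(c\cdot q)(v)|}{b(v)}$$
has mean $\|c\cdot q\|$ and is at most $(n+1)\|c\|_\infty$. Let $N$ be the average of $(n|\Sigma|^n/\xi)^{O(1)}$ independent copies. Hoeffding's inequality on a net of the unit cube gives, simultaneously for all such $c$,
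$$|N(c)-\nu(c)|\le\xi\|c\|_\infty.\tag{10}$$
We have $N(c)=\|Zc\|_1$ for an explicit rational matrix $Z$. The optimizations in Algorithm 2 are thus linear programs.

> **Algorithm 2.** Building an MA from the seminorm $N$.
>
> 1. Set $W\leftarrow\mathbb R1_\varepsilon$.
> 2. Compute a spanner $e_1,\dots,e_k$ of $W$ for $N$.
> 3. For each $i$ and $x$, find $h_{i,x}\in W$ minimizing $N(e_ix-h_{i,x})$.
> 4. If one of these minima exceeds $\theta_0$, set $W\leftarrow W+\mathbb R\,e_ix$ for that pair and return to step 2.
> 5. Output the MA with states $e_1,\dots,e_k$. Its initial vector is given by the coordinates of $1_\varepsilon$. Row $i$ of $B_x$ is given by the coordinates of $h_{i,x}/(1+2\theta/3)$. Its final weights are $\omega_i=(e_i\cdot q)(\varepsilon)/(1+2\theta/3)$.

*Invariant.* We claim that when $\dim W=k$, the space $W$ is supported on words shorter than $k$ and $\|c\|_\infty\le R^{k-1}\nu(c)$ on $W$. This holds for $k=1$.

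Suppose that it holds for $k$. Then $\nu$ is a norm on $W$, so $k\le n$. Since $\xi R^{n-1}=\theta_0/24$, (10) shows that $N$ and $\nu$ agree within a factor 2 on $W$. In particular $\nu(e_i)\le2$. For $h\in W$ with $\nu(h)\le10$, (10) also gives
$$|N(e_ix-h)-\nu(e_ix-h)|\le\theta_0/2.\tag{11}$$
This applies to a $\nu$-nearest point of $W$ to $e_ix$, which has $\nu(h)\le4$. It also applies to $h_{i,x}$, because $N(h_{i,x})\le2N(e_ix)\le5$.

If step 4 enlarges $W$, the $\nu$-distance from $e_ix$ to $W$ therefore exceeds $\theta_0/2$. Lemma 1, with $b=e_i/2$, $\kappa=1$ and threshold $\theta_0/4$, gives the invariant for $k+1$.

So there are at most $n$ rounds. In each round the optimal vertices are determined by linear systems in at most $n$ unknowns, and bit lengths grow by a factor polynomial in $n$. The running time follows.

*The output.* Let $U=W\cdot\tilde p$, with basis $e_i\cdot\tilde p$. If $g\in U$ has coordinate vector $y$, then
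$$\|g\|\le2\|y\|_1,\qquad\|y\|_1\le4n\|g\|.\tag{12}$$
At termination, (11) gives $\nu(e_ix-h_{i,x})\le3\theta_0/2$. Also $|(e_i\cdot q)(\varepsilon)-(e_i\cdot\tilde p)(\varepsilon)|\le\theta_0/24$.

Consider the linear maps sending $e_i\cdot\tilde p$ to $h_{i,x}\cdot\tilde p$ and to $(e_i\cdot q)(\varepsilon)$. Their total defect on each basis vector is at most $2|\Sigma|\theta_0$. By (12), they satisfy the hypothesis of Lemma 2 with $f=\tilde p$ and parameter $8n|\Sigma|\theta_0=\theta/3$. The MA of that lemma is the output of Algorithm 2, which proves properties 1 and 2. Property 3 follows from (3) and (12). ∎

### 7.3 Proof of Theorem 4

Put
$$\kappa=8n,\qquad\zeta=\frac\gamma{16\kappa^3|\Sigma|L^2},\qquad\zeta_0=\frac\zeta{12n^2},\qquad\theta=\frac{\zeta_0}{2n}\Big(\frac{\zeta_0}{3\kappa}\Big)^{2n}.$$
Compute $(\alpha,B_x,\omega)$ and $r$ by Proposition 1. This takes time $(n|\Sigma|L/\gamma)^{O(n^2)}$.

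A *candidate* is a nonnegative $n$-state MA $A=(\iota,A_x,\tau)$ with $\iota\mathbf 1=1$, $\tau+\sum_xA_x\mathbf 1=\mathbf 1$ and $\tau\ge(\gamma/L)\mathbf 1$. After trimming it is a PA, whose language we denote by $p_A$. Some candidate generates $\tilde p$.

For a candidate, put
$$z=(\iota,\alpha),\qquad D_x=A_x\oplus B_x,\qquad d=\binom{\tau}{-\omega},$$
so that $zD_wd=p_A(w)-r(w)$. In this proof row vectors carry the $\ell_1$ norm, column vectors the $\ell_\infty$ norm, and matrices the induced norm. By Proposition 1,
$$1\le\|z\|\le\kappa,\qquad\|d\|\le2,\qquad\sum_{|u|=t}\|yD_u\|\le\kappa\|y\|.$$
A square matrix $\Pi$ *certifies* $A$ if
$$\|z(I-\Pi)\|\le\zeta,\qquad\|\Pi D_x(I-\Pi)\|\le\zeta\quad(x\in\Sigma),\qquad\|\Pi d\|\le\zeta.\tag{13}$$
For fixed $\Pi$, finding a certified candidate is a linear program.

*A certified candidate is accurate.* Define $y_\varepsilon=z$, $y_{ux}=y_u\Pi D_x$ and $e_u=y_u(I-\Pi)$. Then $\|e_\varepsilon\|\le\zeta$ and $\|e_{ux}\|\le\zeta\|y_u\|$. By induction on $w$,
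$$zD_w=y_w\Pi+\sum_{w=uv}e_uD_v=y_w+\sum_{w=uv,\ v\ne\varepsilon}e_uD_v.\tag{14}$$
Let $Y_t=\sum_{|u|=t}\|y_u\|$ and $E_t=\sum_{|u|\le t}\|e_u\|$, with $E_{-1}=0$. We get
$$Y_t\le\kappa^2+\kappa E_{t-1},\qquad E_t\le\zeta\Big(1+|\Sigma|\sum_{j<t}Y_j\Big).$$
By induction, $Y_t\le2\kappa^2$ and $E_t\le3\kappa^2|\Sigma|L\zeta\le1$ for $t\le L$. Multiplying (14) by $d$,
$$\sum_{|w|=t}|p_A(w)-r(w)|\le\zeta Y_t+2\kappa E_t\le8\kappa^3|\Sigma|L\zeta.$$
Hence $\|p_A-r\|_{\le L}\le\gamma$ and $\|p_A-\tilde p\|_{\le L}\le2\gamma$. On longer words, $\tilde p$ has mass at most $\gamma$, so $p_A$ has mass at most $3\gamma$. With (9), this gives $\|p_A-p\|\le10\gamma$.

*A certified candidate exists.* Take a candidate that generates $\tilde p$, and let $\nu(c)=\|\sum_uc(u)zD_u\|$. Start from $W=\mathbb R1_\varepsilon$ and enlarge it as in Lemma 1, with threshold $\zeta_0$, as long as possible. The ambient dimension is at most $2n$. So the final $W$ is supported on words shorter than $2n$, and $\|c\|_\infty\le(3\kappa/\zeta_0)^{2n}\nu(c)$ on $W$.

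Let $U=\{\sum_uc(u)zD_u:c\in W\}$. It contains $z$, and every $y\in U$ satisfies
$$\operatorname{dist}(yD_x,U)\le\zeta_0\|y\|,\qquad|yd|\le(3\kappa/\zeta_0)^{2n}\|\tilde p-r\|_{<2n}\|y\|\le\zeta_0\|y\|.$$
Extend the coordinate functionals of an Auerbach basis of $U$ by the Hahn–Banach theorem. This gives a projection $\Pi$ onto $U$ of norm at most $2n$. The three quantities in (13) are then at most $0$, $2n(2n+1)\zeta_0$ and $2n\zeta_0$, hence at most $\zeta/2$.

They remain at most $\zeta$ when the entries of $\Pi$ are rounded to a grid of mesh $\zeta/(2n)^{O(1)}$. There are $(n/\zeta)^{O(n^2)}$ matrices on this grid with entries of absolute value at most $2n+1$. We solve the linear program for each of them and return the first certified candidate. ∎
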